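# Differentially Private Distributed Online Learning Against a Mobile Intruder: When Is a Network as Good as a Trusted Curator?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private online learning on a time-variant network with delays, in the presence of an intruder who moves among the learners and reads their memories and messages. We characterize, up to one round of latency, when such a network can replace a trusted curator for every online task. The parts of the network's history hidden from different possible intrusions must survive, and every two of them must meet once. Neither a lasting honest majority nor a computational assumption is needed. Under pan-privacy, every network with a repeating schedule is equivalent to a curator with a limited memory window. The window is, up to a factor of about two, the time the intruder needs to sweep the network. For a fixed graph this gives a sharp threshold. If the intruder holds at most pathwidth-many learners at a time, every centrally private algorithm can be run with unchanged accuracy and privacy. If it holds one more, no secret outlasts a bounded number of rounds. We also determine the minimax regret for linear losses up to one logarithm.

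## 1 Introduction

An online learning system may run for years, and during that time any of its machines may be broken into and later repaired. Consider hospitals that jointly update a predictor as patients arrive. It is reasonable to assume that few hospitals are compromised on any one day. It is much less reasonable to assume that some hospital is never compromised.

Li, Zhou, Chen and Jiang [1] proposed differentially private online learning over time-variant networks. They set aside the intrinsic privacy of Yan et al. [2] because it depends on the connectivity of the network. In their algorithms, each message depends only on earlier messages and on the current sample or mini-batch, and it receives fresh noise. No lasting secret is needed, but the noise accumulates. A trusted curator, who can keep data secret indefinitely, is far more accurate. This leaves a basic question: *which networks can do better than fresh noise on mini-batches, and by how much?*

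Our contributions are as follows.

- **A characterization.** For any time-variant network with delays and any family of mobile intrusions, two conditions, *survival* and *meeting*, are necessary for replacing a trusted curator. They are also sufficient, with at most one round of latency (Theorem 2).
- **The power of the remaining networks.** Under pan-privacy, a network with sweep time $\tau$ can simulate every curator with memory window $\tau$. Every protocol on it can be simulated by a curator with window $2\tau+1$ (Theorem 3). Both simulations preserve the outputs and the privacy parameters exactly.
- **A sharp threshold.** A fixed graph $G$ replaces a trusted curator under pan-privacy, against an intruder holding $k$ learners, if and only if $k\le\mathrm{pw}(G)$, the pathwidth of $G$ (Theorem 4).
- **Regret.** For $m$ learners, $T$ rounds, linear losses in dimension $n$ and $\rho$-zCDP, the minimax regret is
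$$\widetilde\Theta\Big(\min\Big\{mT,\ m\sqrt T+\sqrt{n(1+T/\tau)/\rho}\Big\}\Big)$$
(Theorem 5). For prediction with $T$ experts on a fixed graph, crossing the threshold changes the regret from $\widetilde O(\sqrt T)$ to $\Omega(T)$ (Theorem 6).

Section 2 reviews related work and Section 3 gives the model. Section 4 presents the protocol and the characterization. Section 5 applies them to pan-private learning. Section 6 gives examples, and Section 7 concludes.

## 2 Related Work

Cyffers and Bellet [3] showed that decentralization amplifies privacy. Allouah et al. [4] reached the central rate for decentralized gradient descent with correlated noise. Ghazi et al. [5] bounded the error of aggregation on trust graphs. In these works the adversary does not move, and the guarantees concern particular tasks.

Dwork et al. [6] introduced pan-privacy, in which the memory of a single machine may be read between updates. Amin, Joseph and Mao [7] proved that pure pan-privacy against repeated intrusions is equivalent to sequentially interactive local privacy. Cheu and Ullman [8] showed that even one intrusion can cost exponentially many samples. Theorem 3 is a network counterpart of [7], and Theorem 4 identifies the fixed networks that escape these limitations. Immorlica et al. [9] studied limited data retention without differential privacy.

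Hirt and Maurer [10] characterized secure computation on complete networks against static coalitions: no two coalitions may cover all parties. Theorem 2 extends this criterion to mobile intruders and time-variant networks. Ostrovsky and Yung [11] introduced mobile adversaries. Their protocol and later unconditionally secure ones, such as [12], use fully connected committees with an honest majority in every period.

The closest work is that of Franklin, Galil and Yung [13]. They related the *storage and transmission* of a secret under mobile eavesdropping to graph searching, and that connection is theirs. We show that under pan-privacy the ability to store already gives the ability to *compute* everything, and we determine the power of networks that cannot store.

Our protocol uses known components: cancelling pads [14], products of polynomial shares [15], multiplication triples [16] and randomizing polynomials [17]. Its condition on degrees is that of combiners for oblivious transfer [18]. Rachuri and Scholl [19] use pairwise preprocessing for changing committees. The new step is to treat each record as a party that exists only in the network's moving memory, and to obtain all the correlations that two such parties need from one meeting.

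## 3 Preliminaries

**Notation:** There are $m$ learners and $T$ rounds, and $\|\cdot\|$ is the Euclidean norm. Protocols have finite alphabets and rational probabilities.

**Distributed Online Learning:** In round $t$, learner $i$ receives a record $x_r$, where $r=(i,t)$. The record defines a loss $f_t^i$. The prediction $w_t\in W$ is a function of the public outputs of earlier rounds. Records are fixed in advance. The regret is
$$R_D=\sum_{t,i}f_t^i(w_t)-\min_{w\in W}\sum_{t,i}f_t^i(w).$$

**Time-Variant Network:** Time proceeds in steps, and the *cell* $(i,s)$ is learner $i$ at step $s$. A *memory arc* joins $(i,s)$ to $(i,s+1)$. A *link arc* from $(i,s)$ to $(j,s')$, with $s'>s$, is an available transmission with delay $s'-s$. This directed graph is known in advance and continues forever.

**Assumption 1.** The steps are divided into finite rounds. Round $t$ has marked steps $(t,0),\dots,(t,P)$, called *layers*, which include its first and last steps. Moreover:

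1. $P\ge5$, and no arc jumps over a layer.
2. Only memory arcs join different rounds.
3. For $p<P$, every cell of $(t,p)$ has a directed path to every cell of $(t,p+1)$.

Thus a round lasts a few flooding times. The record $(i,t)$ is handed to its *source*, the cell of learner $i$ in layer $(t,0)$. We also consider *direct input*. There the source is an extra cell of layer $(t,0)$, representing the user's device, with an arc to every cell of $(t,1)$.

In a protocol, a cell reads its incoming arcs, its record if it has one, and a public board. It tosses fresh coins, writes messages on its outgoing arcs, and may post on the board. Everything else is erased. The output of a round is a function of the posts made so far.

Our impossibility results allow posts to be read instantly. Our protocols use a post made by layer $(t,p)$ only from layer $(t,p+1)$ on, so flooding implements the board.

**Differential Privacy:** An *intrusion* $I$ is a set of occupied cells and tapped link arcs. An arc is *observed* if it is tapped or has an occupied end. The intruder's *view* consists of the board, the messages on observed arcs, and the coins and records of occupied cells.

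A *threat* is a pair $\theta=(I,r)$ in which the source of $r$ is unoccupied. A family $\mathcal T$ of threats is always assumed to mention every record.

**Definition 1.** A protocol is *private against $\mathcal T$* if, for each $(I,r)\in\mathcal T$ and all values of the other records, the map from $x_r$ to the view is private.

Here "private" means any one of $\epsilon$-DP, $(\epsilon,\delta)$-DP and $\rho$-zCDP. The last requires Rényi divergence at most $\alpha\rho$ at every order $\alpha>1$. All three are preserved by randomized post-processing.

**Definition 2.** Let $\Lambda$ be a layer not before the source of $r$. Delete all cells after $\Lambda$, all occupied cells and all observed arcs, and ignore directions. The *island* $C_\theta(\Lambda)$ is the connected component of the source.

**Definition 3.** A *curator with window $h$* gives each record an independent uniform seed $y_r$. In round $u$ it publishes $\pi_u$, a function of

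- the earlier publications $\pi_{<u}$,
- the pairs $(x_r,y_r)$ from rounds $u-h+1,\dots,u$, and
- a fresh coin $\omega_u$, uniform on a finite cyclic group, which is then discarded.

Its outputs are functions of its publications. It is *private* if every map $x_r\mapsto(\pi,y_{-r})$ is private, where $y_{-r}$ lists the other seeds.

The messages in [1] have this form, with $h$ equal to one or to the mini-batch size. The case $h=\infty$ is the usual *trusted curator*. Indeed, any central online algorithm can draw each output from its conditional law given the records and the earlier outputs.

## 4 Private Distributed Online Learning Against a Mobile Intruder

We first describe how a source passes a value to another cell. Fix a finite abelian group and a layer $\Lambda$ not before the source. Let the *holder* be any cell not after $\Lambda$. A *capsule closing at $\Lambda$*, with content $z$, works as follows.

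Each arc up to $\Lambda$ carries an independent uniform pad, chosen by its tail. The *balance* of a cell is the sum of its incoming pads minus the sum of its outgoing pads. The source adds $z$ to its balance. Every cell up to $\Lambda$ posts its balance, except the holder.

Write $\kappa(z)$ for the holder's balance and $\Delta(z)$ for the sum of the posted balances. The pads cancel, so
$$z=\kappa(z)+\Delta(z).\tag{1}$$
The holder knows the *key* $\kappa(z)$ when it acts, even if it acts before the source. The *offset* $\Delta(z)$ becomes public later.

The computation is carried out on behalf of virtual parties, which we call agents.

**Definition 4.** A *plan with window $h$* attaches finitely many *agents* to each record, and assigns each threat to an agent of its record. An agent from round $t$ is *live* in rounds $t,\dots,t+h-1$. We require:

1. For each threat $\theta$, the island $C_\theta(\Lambda)$ meets $\Lambda$ for every layer $\Lambda$ of every round in which its agent is live.
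2. Let $g\ne g'$ be agents that are live in a common round, and let $t$ be the later of their rounds. There are a set $J$ of cells up to $(t,1)$ and integers $d,d'\ge0$ with $d+d'<|J|$. For each threat assigned to $g$, at most $d$ cells of $J$ lie outside its island at $(t,1)$. The same holds for $g'$ with $d'$.

Fix a plan and a curator with window $h$. Choose a finite field larger than every set $J$. For each round $u$, take an arithmetic circuit that computes $\pi_u$ from the public values $\pi_{<u}$ and from the inputs of the live agents. These inputs are additive shares of the pairs $(x_r,y_r)$, together with one uniform summand of $\omega_u$ per agent.

We may assume that the multiplicative depth is at most $P-3$. By [17], every finite function has a *perfect randomized encoding* of degree three. This is a vector of cubic polynomials in the input and in uniform field elements, which determines the function value and whose law depends only on that value. It has multiplicative depth two. If we use it, each live agent also supplies a uniform summand of each random element.

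---

**Algorithm 1: Simulation of a Curator**

1. **Tapes.** The source of $r$ draws $y_r$ and splits $(x_r,y_r)$ into uniform additive shares, one per agent of $r$. It prepares a vector for each of these agents $g$, called its *tape*. The tape contains the circuit inputs of $g$ and the values described in step 2. For each multiplication gate of each round in which $g$ is live, it also contains fresh uniform $a_g,b_g$ and the product $a_gb_g$.

2. **Meetings.** Take each multiplication gate and each ordered pair $g\ne g'$ of agents live in its round, with $J,d,d',t$ as in Definition 4.
   - The tape of $g$ contains fresh Shamir shares $(a^c)_{c\in J}$ of $a_g$, of degree $d$, and uniform masks $\alpha^c$.
   - The tape of $g'$ contains fresh Shamir shares $(b^c)_{c\in J}$ of $b_{g'}$, of degree $d'$, and uniform masks $\beta^c$.
   - These four values go to cell $c$ in capsules closing at $(t,1)$. The cell posts
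$$e^c=\kappa(a^c)\kappa(b^c)-\kappa(\alpha^c)-\kappa(\beta^c).$$

3. **Copies.** For each round $u$ in which $g$ is live and each $2\le p<P$, the source splits the tape of $g$ into $m$ fresh additive shares. It sends one to each cell of $(u,p)$, in a capsule closing there.

4. **Evaluation.** Consider a multiplication gate of depth $j$ in round $u$, with inputs $X,Y$. Let $a=\sum_g a_g$ and $b=\sum_g b_g$, summed over the live agents. Open $X-a$ and $Y-b$ at layer $(u,j+1)$. Open the circuit's output at layer $(u,P-1)$.

---

Openings work as follows. Call a value *shared* if it is a public constant plus a sum of linear forms in the live tapes, with public coefficients. To open it, each cell of the layer applies each form to its key for the corresponding tape and posts the result. By (1), these posts and the offsets determine the value.

**Lemma 1.** Algorithm 1 is well defined. The pair $(\pi,y)$ has the same law as for the curator, and every learner knows $\pi_u$ at the end of round $u$.

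*Proof.* Circuit inputs are shared, and affine operations preserve this property. By (1),
$$a^cb^c=e^c+\alpha^c-\Delta(\alpha^c)+\beta^c-\Delta(\beta^c)+\Delta(a^c)b^c+\Delta(b^c)a^c-\Delta(a^c)\Delta(b^c).$$
Hence $a^cb^c$ is shared from layer $(t,2)$ on. Since $d+d'<|J|$, interpolation expresses $a_gb_{g'}$ as a fixed linear combination of these products. Therefore $ab$ is shared.

Once $X-a$ and $Y-b$ are public, the identity
$$XY=(X-a)(Y-b)+(X-a)b+(Y-b)a+ab$$
shows that $XY$ is shared. By induction on depth, all openings can be made on schedule. The coins $\omega_u$ are independent and uniform, so the law is correct. ∎

### 4.1 Privacy Analysis

The *trace* of a capsule consists of its posted balances and its pads on observed arcs. For a given threat, a capsule from the protected source is *safe* if its holder lies in the island at its closing layer.

**Lemma 2.** The law of the trace of a safe capsule does not depend on its content.

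*Proof.* Take a simple path in the island from the source to the holder. When the content increases by $\eta$, add $\eta$ to the pads of the arcs that the path traverses forward. Subtract $\eta$ from those it traverses backward. This bijection of the pads changes no observed pad, and no balance except the holder's. ∎

**Theorem 1.** Given a plan with window $h$, Algorithm 1 reproduces any private curator with window $h$. It is private against $\mathcal T$ with the same parameters.

*Proof.* Fix a threat $(I,r)$ with agent $g$, fix the other records, and condition on $y_{-r}$. Let the *core* consist of $x_r$, $y_r$, the random summands supplied by $g$, and all its values $a_g,b_g$.

Give the intruder the following collection $\Xi$:

1. All other tapes, and all contents and pads of their capsules.
2. The traces of the safe capsules of $g$.
3. The contents and pads of the unsafe capsules of $g$ in step 2, and all posts $e^c$.
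4. For each sharing of the tape of $g$ in step 3, all shares except one with a safe capsule, and the pads of the unsafe capsules. A safe capsule exists by Definition 4(1).

We claim that $\Xi$ is independent of the core, with a law that does not depend on $x_r$.

The other additive shares of $(x_r,y_r)$ are uniform. Different capsules have independent pads, so by Lemma 2 the safe traces are jointly independent of all contents. Condition on them, which fixes the safe offsets.

In each Shamir sharing by $g$, the number of unsafe shares is at most the degree. These shares are therefore independent of the shared value. At a cell outside the island, $e^c$ is determined by values already given. At a cell inside the island, $e^c$ contains as an additive term a uniform mask of $g$ that occurs in no other such post. These posts are therefore independent and uniform.

Finally, any $m-1$ shares of a fresh additive sharing are independent of the tape. This proves the claim.

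The view is a function of $\Xi$ and the opened values. Indeed, at each opening $\Xi$ and the earlier posts determine all posts except at most one. The opened value determines that one.

In a round where $g$ is not live, all opened values are determined by $\Xi$ and the earlier publications. In a round where $g$ is live, the values $X-a$ and $Y-b$ are independent and uniform, because of the fresh summands $a_g,b_g$. In such a round, $\omega_u$ and the randomness of the encoding are also uniform and independent of $\Xi$.

Hence the joint probability of $\Xi$ and the opened values equals
$$Q_{x_r}(\pi)=\mathbb E_{y_r}\prod_{u:\ g\text{ live}}\Pr[\pi_u\mid\pi_{<u},x,y]\tag{2}$$
times a factor that does not depend on $x_r$. So the conditional law of the view given $(\pi,y_{-r})$ does not depend on $x_r$. By Lemma 1, the view is a post-processing of the curator's private pair $(\pi,y_{-r})$. ∎

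Communication and memory are polynomial in the number of agents, the number of cells and arcs, and the size of the circuits used.

### 4.2 Optimality Analysis

**Lemma 3.** Consider a run of any protocol up to a layer $\Lambda$, and a partition of the cells into parts.

1. Fix the board and the messages between parts. The probability of a run is then a product with one factor per part, depending only on that part's records and behavior.
2. Suppose the protocol is private against $\theta=(I,r)$. Then the board and the entire behavior of the cells outside $C_\theta(\Lambda)$, including the messages they receive, are together private in $x_r$.

*Proof.* The probability of a run is the product, over cells, of the probability of the cell's behavior given what it reads. Grouping the factors proves (1).

Every arc between an island and its complement is observed. By (1), given these messages and the board, the law of the outside behavior does not depend on $x_r$. It can therefore be sampled from the view. ∎

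Call a network *universal against $\mathcal T$* if, for all $T$ and $\epsilon$, every $\epsilon$-DP trusted curator has an $\epsilon$-DP protocol with the same output law. Consider two conditions.

- **Survival.** Every island $C_\theta(\Lambda)$ meets $\Lambda$.
- **Meeting.** For any two threats whose records arrive by round $t$, the islands at $(t,P)$ have a common cell.

**Theorem 2.** A universal network satisfies survival and meeting. Conversely, under these conditions every private trusted curator can be reproduced with the same privacy parameters, each output appearing one round late. There is no latency if the islands always intersect already at $(t,1)$.

*Proof.* **Sufficiency.** Up to any horizon there are finitely many distinct threats. Give each its own agent. For two agents, let $J$ consist of one common cell of their islands, and let $d=d'=0$. If the islands intersect at $(t,1)$, this is a plan with infinite window, and Theorem 1 applies.

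Otherwise, count each record as belonging to the next round. Algorithm 1 and its analysis require only that a source precede the closing layers of its capsules, so they apply unchanged.

**Necessity of meeting.** Suppose the islands $C,C'$ of records $r,r'$ at $(t,P)$ are disjoint. Then $r\ne r'$. Let $x_r,x_{r'}$ be independent uniform signs, and fix the other records. Consider the curator that outputs, in round $t$, the product $x_rx_{r'}$ flipped with probability $1/4$. It is $(\ln3)$-DP, and its output $o$ satisfies $\mathbb E[o\,x_rx_{r'}]=1/2$.

In a $(\ln 3)$-DP protocol, let $B$ consist of the board and all messages between $C$, $C'$ and the remaining cells, up to $(t,P)$. By Lemma 3(1), the two signs are independent given $B$. By Lemma 3(2), each has conditional mean at most $1/2$ in absolute value. Since $o$ is a function of $B$, we get $\mathbb E[o\,x_rx_{r'}]\le1/4$. So the curator cannot be reproduced.

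**Necessity of survival.** Suppose $C_\theta(\Lambda)$ misses $\Lambda$. Let $x_r$ be uniform on $\{\pm1\}^{25}$. Let a record in a round after $\Lambda$ be an independent uniform index $j$. Consider the curator that then outputs $x_r[j]$ flipped with probability $1/4$. It is $(\ln 3)$-DP and has $\mathbb E[o\,x_r[j]]=1/2$.

In a $(\ln 3)$-DP protocol, let $B$ consist of the board up to $\Lambda$ and the messages leaving $\Lambda$. The rest of the run depends on $x_r$ only through $B$. By Lemma 3(2), the density of $x_r$ given $B$, relative to the uniform law, lies in $[1/3,3]$. Bessel's inequality gives $\sum_j\mathbb E[x_r[j]\mid B]^2\le4$. By Cauchy–Schwarz, $\mathbb E[o\,x_r[j]]\le2/5$, so this curator cannot be reproduced either. ∎

The test used for meeting is the two-party XOR bound of [20].

## 5 Application to Pan-Private Distributed Online Learning

In pan-privacy, a record is protected provided that no intrusion occurs while it is being processed. For a network, this leads to the following definition.

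**Definition 5.** A *mobility class* is a nonempty family of intrusions with two closure properties. It is closed under restriction to intervals of rounds. It is also closed under the union of two intrusions separated by an untouched round. Its *pan-private threats* are the pairs $(I,r)$ with $I$ in the class and with the round of $r$ untouched by $I$.

The protocol is not told which rounds are untouched.

**Definition 6.** An intrusion confined to an interval of rounds *sweeps* it if every undirected path within the interval, from its first layer to its last, contains an occupied cell or an observed arc.

Let $\tau^-$ be the least length of an interval that some intrusion in the class sweeps. Let $\tau^+$ be the least length at which every interval can be swept. Either may be infinite. If the network and the class are invariant under shifts by one round, the two agree, and we call their value the *sweep time* $\tau$.

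### 5.1 Privacy Analysis

**Theorem 3.** For pan-private threats, the following simulations preserve the output law and the privacy parameters.

1. Every private curator with window $\tau^-$ is simulated by a protocol, with one agent per record.
2. Every private protocol is simulated by a curator with window $2\tau^++1$.

*Proof.* (1) We check Definition 4 for $h=\tau^-$. Take a threat whose record arrives in round $t$. That round is untouched, so by Assumption 1 the island at $(t,p)$ contains the whole layer for every $p\ge1$.

Let $t<u<t+h$. The restriction of the intrusion to rounds $t+1,\dots,u$ is not a sweep, so an unobserved path crosses these rounds. An unobserved memory arc joins its first cell to round $t$. Stopping the path at its first visit to a layer $\Lambda$ shows that $C_\theta(\Lambda)$ meets $\Lambda$.

For two agents from rounds $t\le t'<t+h$, let $J$ be the layer $(t',1)$. Take degree $m-1$ for the first agent and degree $0$ for the second. An island of the first contains at least one cell of $J$, and an island of the second contains all of $J$. Theorem 1 applies.

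(2) If $\tau^+=\infty$, a trusted curator can simply publish the board. Otherwise write $\tau=\tau^+$. Let $B_u$ be the posts of round $u$. Let $z_q$ be the messages on the memory arcs from round $q$ to round $q+1$, encoded in a finite abelian group. For $q\le0$, let $z_q$ be trivial.

For a record in round $t$, consider the intrusion that sweeps the $\tau$ rounds before $t$ and the $\tau$ rounds after $t$. Omit a sweep if it does not fit within the horizon. The island cannot cross either swept interval. By Lemma 3(2),
$$\big(B_1,\dots,B_T,\ (z_q)_{q\notin[t-\tau,\,t+\tau-1]}\big)\quad\text{is private in that record.}\tag{3}$$

We now define the curator. Each seed has an independent uniform component $y_{r,q}$ for every $q$. In round $u$, put $q=u-\tau$. The curator draws $(B_u,z_q)$ from its conditional law in the protocol, given $B_{<u}$, $z_{<q}$ and the records. It publishes $B_u$ and the ciphertext
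$$z_q+\sum_{r\text{ in rounds }q-\tau+1,\dots,q+\tau}y_{r,q}.\tag{4}$$

The run from round $q$ on depends on the past only through $z_{q-1}$ and the board. Hence the conditional law just used depends only on $B_{<u}$, on $z_{q-1}$, and on the records of rounds $q,\dots,u$. The curator recovers $z_{q-1}$ from the previous ciphertext, using the seeds of rounds $u-2\tau,\dots,u-1$. So window $2\tau+1$ suffices.

By the chain rule, $(B,z)$ has its law in the protocol and is independent of the seeds. Fix a record $r$ in round $t$ and reveal $y_{-r}$. The ciphertexts with $q\in[t-\tau,t+\tau-1]$ are uniform and independent of everything else revealed, because of the terms $y_{r,q}$. The others are functions of (3) and $y_{-r}$. Thus the curator is private. ∎

Now let $G=(V,E)$ be a fixed connected graph on the learners. At each step within a round, every edge is available in both directions with delay one. Consecutive layers of a round are at least $m$ steps apart.

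A *$k$-intruder* occupies a set $A_t$ of learners throughout round $t$, subject to $|A_t\cup A_{t+1}|\le k$. Thus a learner being left and a learner being entered both count during a move.

A *path decomposition* of $G$ is a sequence of vertex sets, called bags. Every edge lies in a bag, and every vertex lies in a nonempty interval of bags. The pathwidth $\mathrm{pw}(G)$ is the least possible size of a largest bag, minus one.

We use the following search theorem [21]. Cops are placed on and removed from vertices, and an invisible robber runs arbitrarily fast along cop-free paths. Then $k$ cops can guarantee capture if and only if $k>\mathrm{pw}(G)$.

We also treat an intruder that never leaves. A *permanent threat* uses direct input. It consists of any record and any $k$-intruder, which in addition occupies all other sources.

**Theorem 4.** Against a $k$-intruder on $G$:

1. If $k\le\mathrm{pw}(G)$, then $\tau=\infty$ and the network is universal against pan-private threats.
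2. If $k>\mathrm{pw}(G)$, then $m/k\le\tau\le2m-1$. The network is not universal, and every private protocol is simulated by a curator with window less than $4m$.
3. Against permanent threats, the network is universal if $2k\le\mathrm{pw}(G)$, and survival holds if $k\le\mathrm{pw}(G)$. If $k>\mathrm{pw}(G)$, the last sentence of (2) holds.

The simulations in (1) and (3) use one agent per record.

*Proof.* Starting from any round $t_0$, let $Z_{t_0}=V\setminus A_{t_0}$. Let $Z_{t+1}$ be the union of the components of $G-A_{t+1}$ that meet $Z_t$. These are the possible positions of the robber when the cops move from $A_t$ to $A_t\cup A_{t+1}$ and then to $A_{t+1}$.

Placing $|Z_t|$ further cops would capture the robber. The search theorem therefore gives
$$|Z_t|\ge\mathrm{pw}(G)+1-k.\tag{5}$$
For $p\ge1$, the cells of $Z_t$ in layer $(t,p)$ are reached from round $t_0$ by unobserved directed paths. If $k\le\mathrm{pw}(G)$, no interval can be swept, and (1) follows from Theorem 3.

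For (2), take a path decomposition $X_1,\dots,X_\ell$ with bags of size at most $k$. After deleting bags contained in a neighboring bag, we have $\ell\le m$. In successive rounds, occupy
$$X_1,\quad X_1\cap X_2,\quad X_2,\quad\dots,\quad X_\ell.$$
Each learner is occupied during a nonempty interval, and the intervals of adjacent learners intersect.

Call an unoccupied cell *early* if it precedes its learner's interval, and *late* otherwise. No arc joins an early cell to a late one. So this intrusion is a sweep, of length at most $2m-1$. Every sweep must occupy every learner, which gives $\tau\ge m/k$. A sweep violates survival, and Theorems 2 and 3 give the remaining assertions.

For (3), the source of a record in round $t_0$ reaches all of $Z_{t_0}$ directly. So (5) gives survival when $k\le\mathrm{pw}(G)$. For two agents, let $J$ be layer $1$ of the later round. Take degree $m-(\mathrm{pw}(G)+1-k)$ for the earlier agent and degree $k$ for the later one. The degrees sum to less than $m$ when $2k\le\mathrm{pw}(G)$, and Theorem 1 applies.

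If $k>\mathrm{pw}(G)$, the same sweeps are available, because all other sources are occupied. Survival fails, and the proof of Theorem 3(2) applies unchanged. ∎

### 5.2 Regret Analysis

On a universal network, every regret bound for a finite central algorithm holds unchanged. For lower bounds we reduce to mini-batches.

**Lemma 4.** Take a private curator with window $h\le T/2$. Form $\nu=\lfloor T/(2h)\rfloor$ consecutive periods of $2h$ rounds, and fix all records outside the first halves of the periods. There are variables $U_1,\dots,U_\nu$ with these properties:

1. They determine all outputs of these periods and are jointly private in each unfixed record.
2. $U_j$ is a randomized function of $U_{<j}$ and the records of period $j$.

*Proof.* Let $U_j$ consist of the publications of period $j$ and the seeds of its second half. Property (1) follows from Definition 3. The windows used in period $j$ lie in that period and in the second half of the preceding one. This gives (2). ∎

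**Theorem 5.** Let $W$ be the unit ball of $\mathbb R^n$, and let $f_t^i(w)=-\langle x_t^i,w\rangle$ with $\|x_t^i\|\le1$. Let the network have sweep time $\tau\le\infty$, let $0<\rho\le1$, and put
$$\mathcal R=\min\Big\{mT,\ m\sqrt T+\sqrt{n(1+T/\tau)/\rho}\Big\}.$$
Among protocols that are $\rho$-zCDP against pan-private threats, the minimax expected regret lies between $c\mathcal R$ and $C\log(2\min\{\tau,T\})\,\mathcal R$. Here $c,C>0$ are absolute constants.

*Proof.* **Upper bound.** We use tree aggregation [22] and the noise-equalization argument of [23]. Let $2^\ell$ be the largest power of two not exceeding $\min\{\tau,T\}$. At the end of each dyadic interval of length at most $2^\ell$, publish the sum of its records plus $N(0,\sigma^2I)$, where $\sigma^2=4(\ell+1)/\rho$.

A record affects at most $\ell+1$ sums, each by at most $2$ in norm. So this is a $(\rho/2)$-zCDP curator with window at most $\tau$.

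Each prefix sum $S_t$ is assembled from at most $T2^{-\ell}+\ell$ publications. Add independent noise so that its error $N_t$ always has law $N(0,vI)$, with $v=\sigma^2(T2^{-\ell}+\ell)$. Let $w_{t+1}$ be the projection of $\eta(S_t+N_t)$ onto $W$.

The expected loss depends only on the marginal laws of the $N_t$. We may therefore replace them all by one vector $N$. The rule then follows the regularized leader with regularizer $\|w\|^2/(2\eta)-\langle N,w\rangle$, and
$$\mathbb ER_D\le\frac1{2\eta}+2\sqrt{nv}+\eta m^2T.$$
Take $\eta=1/(m\sqrt T)$. The constant prediction $0$ gives the bound $mT$.

To make the curator finite, round the records, noise and predictions to a fine grid, and reduce the published sums modulo a large number. Then replace the noise probabilities, all positive, by nearby rationals. The regret changes arbitrarily little, and the unused half of $\rho$ absorbs the last change. Now apply Theorem 3(1).

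**Lower bound.** Giving all learners the same random signed unit vector in each round yields regret $\Omega(m\sqrt T)$. For the privacy term we use a score argument, as in [24].

If $T\ge4\tau+2$, apply Theorem 3(2) and Lemma 4, setting the fixed records to zero. Otherwise treat the whole run as one period, with all records unfixed. In both cases there are $\nu=\Omega(1+T/\tau)$ periods with $b$ unfixed records each, where $\nu b\ge mT/4$.

Let $\mu$ be uniform on $[-\gamma,\gamma]^n$, with $\gamma\le1/2$. Given $\mu$, draw the unfixed records independently as $\xi_r/\sqrt n$, where $\xi_r$ has independent sign coordinates with mean $\mu$. The score $s_r$ of a record has coordinates $(\xi_r[a]-\mu_a)/(1-\mu_a^2)$. It has mean zero and covariance at most $\frac43I$.

Fix $\mu$. By Lemma 4(2), the score of $U$ is $\Gamma=\sum_j\Gamma_j$, where
$$\Gamma_j=\mathbb E\Big[\sum_{r\text{ in period }j}s_r\ \Big|\ U_{\le j}\Big].$$
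These are martingale differences.

Let $U'$ be generated with record $r$ replaced by an independent copy. Then $U'$ has the law of $U$ and is independent of $s_r$. Privacy bounds the $\chi^2$-divergence between neighboring inputs by $\chi=e^{2\rho}-1\le7\rho$. Since $\mathbb E\langle\Gamma_j(U'),s_r\rangle=0$, Cauchy–Schwarz gives
$$\mathbb E\langle\Gamma_j(U),s_r\rangle\le\sqrt{\chi\,\mathbb E\langle\Gamma_j(U'),s_r\rangle^2}\le\sqrt{\tfrac43\chi\,\mathbb E\|\Gamma_j\|^2}.$$
Summing the left side over the period gives $\mathbb E\|\Gamma_j\|^2$. Hence
$$\mathbb E\|\Gamma\|^2\le F:=\tfrac43\nu b^2\chi.$$

Let $w$ be the prediction in a round with unfixed records. Integration by parts in each $\mu_a$ gives
$$\mathbb E\langle\mu,w\rangle=\sum_a\mathbb E\Big[\frac{\gamma^2-\mu_a^2}{2}\,w[a]\,\Gamma[a]\Big]\le\frac{\gamma^2}{2}\sqrt F.$$
The comparator $w^*=\operatorname{sign}(\mu)/\sqrt n$ has $\mathbb E\langle\mu,w^*\rangle=\gamma\sqrt n/2$.

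Given $\mu$, the current records are independent of $w$. With $\gamma=\frac12\min\{1,\sqrt{n/F}\}$, each unfixed record therefore contributes at least $\gamma/4$ to the expected regret. Thus
$$\mathbb ER_D\ge\tfrac18\min\Big\{\nu b,\ \sqrt{3n\nu/(4\chi)}\Big\}.$$
Together with the bound $\Omega(m\sqrt T)$, this proves the claim. ∎

For linear losses, pathwidth is also the exact threshold when the intruder never leaves.

**Corollary 1.** Against permanent threats on $G$, regret $O(m\sqrt T+\log(2T)\sqrt{mn/\rho})$ is achievable if $k\le\mathrm{pw}(G)$. If $k>\mathrm{pw}(G)$, the regret is $\Omega(\min\{mT,\ m\sqrt T+\sqrt{nT/(m\rho)}\})$.

*Proof.* The lower bound follows from Theorem 4(3) and the argument above.

For the upper bound, use all dyadic intervals. For each interval, every record in it sends additive shares by capsule to layer $1$ of the interval's last round. Each cell there posts the sum of its keys plus its own copy of the curator's noise. This multiplies the variance by $m$.

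By survival, one of these cells lies in the island. Reveal all shares and noises, except that cell's noise and its share of the protected record. By Lemma 2, the view is then a post-processing of the curator's publications. ∎

For experts, the two sides of the threshold differ exponentially in their dependence on the number of experts.

**Theorem 6.** Consider $K\ge2$ experts, losses in $\{0,1\}$, and $\epsilon$-DP against pan-private threats, with $0<\epsilon\le1$. If $\tau=\infty$, expected regret $O(m\sqrt T\log K/\epsilon)$ is achievable. If $T\ge4\tau+2$, every protocol has worst-case expected regret
$$\Omega\big(\min\{T/\tau,\ \sqrt{KT/\tau}/\epsilon\}\big).$$

*Proof.* Asi et al. [25] give an $\epsilon$-DP central algorithm with expected regret $O(\sqrt T\log K/\epsilon)$ for oblivious losses in $[0,1]$. Run it with parameter $\epsilon/2$ on the average loss of each round, round its probabilities to rationals, and apply Theorem 3(1).

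For the lower bound we use the method of [26]. Apply Theorem 3(2) and Lemma 4, with one unfixed record per period and all other losses zero. The unfixed record gives expert $a$ the loss $(1-\xi[a])/2$. Under $P_0$, the vector $\xi$ is uniform on $\{\pm1\}^K$. Under $P_a$, its coordinate $a$ instead has mean $\gamma\le1/2$.

Let $v_{j,a}$ be the conditional mean under $P_0$ of $\xi[a]$ in period $j$, given $U_{\le j}$. By Lemma 4(2),
$$\frac{P_a(U)}{P_0(U)}=\prod_j(1+\gamma v_{j,a}).$$
Privacy and Bessel's inequality give $\sum_av_{j,a}^2\le(e^\epsilon-1)^2$. Also $\mathbb E_0v_{j,a}=0$, and $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$. So the laws of $U$ satisfy
$$\frac1K\sum_a\mathrm{KL}(P_0\|P_a)\le\frac{\nu\gamma^2(e^\epsilon-1)^2}{K}.$$

Choose the largest $\gamma\le1/2$ for which the right side is at most $1/8$. By Pinsker's inequality, each prediction under $P_a$ equals $a$ with probability at most $1/K+1/4\le3/4$, on average over $a$. The expected regret is therefore at least $\nu\gamma/8$ for some $a$. Finally, $\nu\ge T/(12\tau)$. ∎

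## 6 Examples

Table 1 lists the threshold of Theorem 4 for common topologies. Connectivity does not determine it. A complete ternary tree has connectivity one, yet it resists more than a ring does once it is large.

**Table 1.** Largest $k$ for which the network is universal against pan-private threats.

| Topology | Largest $k$ |
|---|---|
| Star or path | $1$ |
| Ring | $2$ |
| Complete ternary tree | $\Theta(\log m)$ |
| Square grid | $\sqrt m$ |
| Bounded-degree expander | $\Theta(m)$ |
| Complete graph | $m-1$ |

**Time variation helps.** Take a union of three perfect matchings with $|N[S]|\ge(1+c)|S|$ for all $|S|\le m/2$. Here $N[S]$ is the closed neighborhood and $c>0$ is a constant. Use the matchings cyclically, one per step, with rounds made of whole cycles. Let the intruder jump to any $k\le cm/26$ learners at every step.

Suppose the unoccupied cells of a set $S$ of $m/2$ learners are reachable at the start of a cycle. Each member of $N[S]$ can be reached by waiting and crossing at most one link. An occupied cell blocks at most four of these routes, so the cycle loses at most $12k$ of them. A passage to the next round loses at most $k$ more. Hence $m/2$ cells remain reachable, and $\tau=\infty$.

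Thus one link per learner per step resists a linear number of simultaneous break-ins. A fixed graph of degree two resists at most two.

**Why the model of input matters.** Suppose records enter at their own learners and must be protected whenever that learner is unoccupied. If $k>\deg(v)$, the intruder can occupy $N[v]$, $N(v)$, $N[v]$ in three successive rounds. Survival then fails, and Theorem 2 rules out universality. So a record needs some opportunity to spread. Pan-privacy and direct input each provide one.

**The factor two in Theorem 4(3).** On the complete graph, $2k>\mathrm{pw}(G)$ means that two sets of $k$ learners cover $V$. The corresponding stationary permanent threats, for two different records, have disjoint islands. So the factor cannot be improved for all graphs.

## 7 Conclusion and Discussion

We have characterized when a time-variant network can replace a trusted curator against a mobile intruder. Under pan-privacy the answer depends on one quantity, the sweep time. If it is infinite, distribution costs no accuracy. If it is finite, the network has only a bounded window of secret memory, and for linear losses the accumulation of fresh noise from window to window is unavoidable.

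The results assume a passive intruder, reliable erasure and a known schedule. A round lasts several flooding times, and regret is counted per round. The general construction in Theorem 2 uses one agent per threat and may be exponentially large. The constructions in Section 5 have overhead polynomial in the network, the horizon and the circuits used, but their memory grows with the horizon. Whether bounded memory suffices, and what changes when occupied learners may deviate from the protocol, remain open.
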